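# Dynamics of gradient-based DAG learning: traps that no penalty schedule escapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous methods for learning a directed acyclic graph (DAG) minimize a least-squares loss plus an acyclicity penalty of growing weight. For two variables with equal noise variances, Deng, Bello, Aragam and Ravikumar proved that a suitable schedule leads gradient flow to the true graph from every initialization. They left higher dimensions open. We show that the guarantee ends at two variables. In an explicit three-variable model, an open set containing the unpenalized solution traps the flow, with a reversed edge, under every schedule and under the NOTEARS, polynomial and DAGMA penalties. With four variables, every schedule fails from the zero initialization. Finally, slow schedules fail on at least half of all three-variable models in the weak-signal limit. The proofs rest on the fact that an acyclicity penalty removes squared weight only along cycles.

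## 1 Introduction

Smooth characterizations of acyclicity have made DAG learning accessible to gradient methods (Zheng et al., 2018; Yu et al., 2019; Bello et al., 2022). These methods follow a *homotopy*: they solve a mildly penalized problem, raise the penalty, and continue from the previous solution. The penalized problems have spurious minima, yet the output is often accurate.

Deng et al. (2023) explained this for two variables. In a linear model with equal noise variances, a well-chosen schedule reaches the global optimum of the population loss from any starting point, although a poor schedule may not. They posed the extension to more variables as an open direction. Computational hardness does not settle it, since the equal-variance problem is solvable in polynomial time. Nor does an unsuccessful run, since another schedule might succeed.

In this paper we answer the question negatively, by treating the schedule as an arbitrary control and finding regions that no control can leave. We prove the following.

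- With three variables, no schedule is globally convergent, even one that is non-monotone or chosen with knowledge of the true graph. If the first stage has a moderate penalty, the homotopy fails from *every* initialization (Theorem 1 and Corollary 1).
- With four variables, every schedule fails from $W=0$. The obstruction extends to penalties built on $|W_{ij}|^\theta$, for any $\theta>1$ (Theorem 2).
- With three variables and weak signals, a slow homotopy orients the strongest edge by a rule that ignores the causal order (Theorem 3).

In all these models the true graph is the unique global optimum, so the errors are due to the optimization alone.

### 1.1 Related works

**Continuous DAG learning.** Wei et al. (2020) study optimality conditions, and Ng et al. (2022) study convergence to acyclic matrices. The closest work to ours is Deng et al. (2023). Azizpour et al. (2026) tune the coefficients of the penalty, and Rey et al. (2026) drop the entrywise square when the weights are nonnegative. We know of no earlier lower bound that holds for all schedules.

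**Equal variances and varsortability.** With equal noise variances, least squares identifies the DAG (Loh and Bühlmann, 2014), and combinatorial algorithms find it efficiently (Ghoshal and Honorio, 2018; Chen et al., 2019). Reisach et al. (2021) link the success of continuous methods to marginal variances that increase along the causal order. Ng et al. (2024) give counterexamples with unequal noise, in which the global optimum is itself wrong. In our three-variable example the variances increase and the global optimum is right.

**Conservation laws.** Rescaling symmetries conserve the balance of squared weights at each neuron of a network (Du et al., 2018; Kunin et al., 2021). Nurisso et al. (2026) read these laws as network flows and derive obstructions to training. We use that reading in Proposition 2. Here only the penalty has the symmetry, so most of the work lies in controlling the loss.

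## 2 Setup and notation

We describe the model and the algorithms, and then give the two tools used in the proofs.

**Linear models.** Let $X=W^{*\top}X+N\in\mathbb R^d$. The noise $N$ is centered with covariance $I$, and $W^*$ is acyclic, with $W_{ij}$ the weight of the edge $i\to j$. Write $\Sigma=\operatorname{Cov}X$. On matrices with zero diagonal, the population loss satisfies

$$f(W)=\tfrac12\,\mathbb E\|X-W^\top X\|^2,\qquad -\partial f/\partial W_{ij}=(\Sigma-\Sigma W)_{ij}.$$

Its unique acyclic minimizer is $W^*$ (Loh and Bühlmann, 2014, Theorem 7). We write $W^\circ$ for its unconstrained minimizer.

**Penalties.** Let $S=W\circ W$ be the entrywise square. A penalty is *standard* if

$$h(W)=\sum_{k\ge2}\frac{\gamma_k}{2k}\operatorname{tr}S^k,\qquad 0\le\gamma_{k+1}\le2\gamma_k .$$

It is defined where the spectral radius of $S$ is below the radius of convergence. The class contains all nonnegative multiples of the following:

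| Penalty | $h(W)$ | $\gamma_k$ |
|---|---|---|
| NOTEARS | $\operatorname{tr}e^S-d$ | $2/(k-1)!$ |
| Polynomial (used by Deng et al.) | $\operatorname{tr}(I+S/d)^d-d$ | $2k\binom dk d^{-k}$ |
| DAGMA, $\sigma\ge1/2$ | $-\log\det(I-S/\sigma)$ | $2\sigma^{-k}$ |

We work with a wider class of dynamics.

**Definition 1 (Runs).** Fix $\theta>1$. Give each simple directed cycle $C$ a *price* $\kappa_C\ge0$ and a *flux* $F_C=\kappa_C\prod_{e\in C}|W_e|^\theta$. The penalty field is $P=-\theta^{-1}\nabla\sum_CF_C$, with the prices held fixed. A *run* is a succession of stages that solve

$$\dot W=-\nabla f(W)+P$$

with piecewise continuous prices, each starting where the previous one ended. A stage may take infinite time, provided that $W$ and the prices converge. The run is *$K$-uniform* if $\kappa_C\le K\kappa_{C'}$ at all times, for every cycle $C$ and every 2-cycle $C'$.

**Proposition 1.** *For a standard penalty, $-\nabla h=P$ with $\theta=2$ and prices that depend continuously on $W$.*

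1. *If $d=3$, all 2-cycles have the same price $\alpha$, and both 3-cycles have the same price $\beta\le2\alpha$. Moreover, $\alpha\le\sup_k\gamma_k/(1-\sum_C\prod_{e\in C}S_e)$ when the denominator is positive.*
2. *If $d=4$ and all $|W_{ij}|\le1/10$, the prices are 6-uniform.*

The proof is in Appendix A.1. A run is *standard* if its prices come at each time from some standard penalty. This covers the homotopy of Deng et al., which follows the gradient flow of $f+\rho_kh$ to convergence for $k=0,1,\dots$ It also covers early stopping, changes of penalty, and augmented Lagrangians, whose penalty gradient is a nonnegative multiple of $\nabla h$.

**The penalty is a circulation.** Let $F(ij)=\sum_{C\ni(i,j)}F_C$. We write $\mathcal L\phi$ and $\mathcal P\phi$ for the derivatives of a function $\phi$ along $-\nabla f$ and along $P$.

**Proposition 2.** *We have $\mathcal P(W_{ij}^2)=-2F(ij)$, and $\sum_kF(ki)=\sum_kF(ik)$ at every node $i$. Consequently,*

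$$\mathcal P\Big(W_{ij}^2-\sum_kW_{ki}^2\Big)\ge0,\qquad \mathcal P\Big(W_{ij}^2-\sum_kW_{jk}^2\Big)\ge0 .$$

*Proof.* Each $F_C$ is homogeneous of degree $\theta$ in each of its edges, which gives the first identity. A cycle enters a node as often as it leaves, which gives the second. Hence $F(ij)$ is at most the flux into $i$, and at most the flux out of $j$. ∎

**Traps.** The penalty can be arbitrarily strong or weak, so we test the two fields separately. The next lemma is a version of the classical invariance criterion of Nagumo (1942).

**Lemma 1.** *Let $\phi_1,\dots,\phi_m$ be $C^1$, and fix a closed set of allowed prices. Suppose that, whenever all $\phi_l\ge0$ and $\phi_i=0$, we have $\mathcal L\phi_i>0$ and $\mathcal P\phi_i\ge0$ for all allowed prices. Then no run with allowed prices leaves $\{\phi_1,\dots,\phi_m>0\}$.*

*Proof.* At a first zero of some $\phi_i$, its left derivative would be nonpositive, contrary to the hypothesis. If $\phi_i\to0$ during an infinite stage, its derivative would eventually exceed a positive constant, which is also impossible. ∎

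## 3 Traps of the penalized flow

### 3.1 Three variables

For $0<a\le1/20$, consider the model

$$X_1=N_1,\qquad X_2=aX_1+N_2,\qquad X_3=X_2-aX_1+N_3. \tag{1}$$

Its variances $1<1+a^2<2$ increase along the causal order.

**Theorem 1.** *For model (1) there is a bounded open set $T\ni W^\circ$ that no standard run leaves, and on which*

$$W_{21}>W_{12}>0,\qquad W_{21}>a/5 .$$

*The set remains invariant when any sufficiently small piecewise continuous perturbation is added to the velocity. The allowed size depends only on $a$.*

The proof is in Appendix A.2. Since $W^*_{21}=0$, a run in $T$ stays away from $W^*$, and each of its acyclic limit points reverses the edge $1\to2$.

The mechanism is as follows. The variable $X_3=N_2+N_3$ is uncorrelated with $X_1$, but it reveals part of the noise in $X_2$. Using it to predict $X_1$ nearly doubles the coefficient of $X_2$, so the wrong edge $2\to1$ starts ahead of the right one. The 2-cycle takes equal squared weight from both edges and cannot close the gap. The advantage would disappear with the edge $3\to1$, but no standard penalty can remove that edge without first suppressing $1\to2$.

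By the last part of the theorem, $T$ also traps the flow for all covariances near $\Sigma$, and it contains their unconstrained minimizers. The failure therefore occurs on an open set of equal-variance models, including faithful ones. It persists for large samples and under a small $\ell_1$ term.

An ordinary homotopy enters $T$ in its first stage.

**Proposition 3.** *In model (1), if $h$ is standard and all $\gamma_k\le14$, then every stationary point of $f+h$ lies in $T$.*

The proof is in Appendix A.3. The hypothesis holds for the three tabulated penalties, with $\sigma=1$, at any weight $\rho_0\le7$.

**Corollary 1.** *For every $d\ge3$ there is an equal-variance model on which no standard penalty and no schedule give convergence to $W^*$ from every initialization. If the first stage converges and has all $\gamma_k\le14$, then $\lfloor d/3\rfloor$ edges stay reversed, whatever the initialization and the later stages.*

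*Proof.* Take independent copies of (1), together with isolated nodes. For $\theta=2$, the penalty field has the form $P_{ij}=-D_{ij}W_{ij}$ with $D_{ij}\ge0$. The entries joining different blocks thus obey a homogeneous linear system with a negative definite matrix. They vanish at stationary points, and they remain zero once they are zero. On block-diagonal matrices $\operatorname{tr}S^k$ splits over the blocks, so Theorem 1 and Proposition 3 apply to each copy. ∎

### 3.2 Zero initialization and other penalties

One could try to avoid $T$ by starting at $W=0$ with a very large penalty, or by changing the penalty. Consider

$$X_0=N_0,\quad X_1=bN_0+N_1,\quad X_2=aN_1+N_2,\quad X_3=cN_2+N_3 . \tag{2}$$

Solving successively for the noises shows that this is an equal-variance model with $W^*_{12}=a$ and $W^*_{21}=0$.

**Theorem 2.** *For every $\theta>1$ and $K\ge1$ there are $a,b,c\in(0,1/10]$ and $\varepsilon>0$ such that:*

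1. *In model (2), every $K$-uniform run started at $0$ satisfies $W_{21}^2-W_{12}^2\ge\varepsilon\min(t,1)^3$, where $t$ is the elapsed time.*
2. *In the three-variable model obtained by setting $b=0$ and deleting $X_0$, every $K$-uniform run started at $W^\circ$ satisfies $W_{21}^2-W_{12}^2\ge\varepsilon$.*

The proof is in Appendix A.4.

**Corollary 2.** *For every $d\ge4$ there is an equal-variance model on which no standard run started at $0$ has $W^*$ as a limit point.*

*Proof.* Take $\theta=2$ and $K=6$. The bounds in Appendix A.4 keep all entries at most $1/10$ in absolute value, for any nonnegative prices. Standard runs are therefore 6-uniform by Proposition 1. For $d>4$, add isolated nodes. ∎

### 3.3 Frequency of failure

The models above defeat all schedules at once. For slow increasing schedules, failure needs no special construction.

Let $s$ be a symmetric $3\times3$ matrix with zero diagonal and $1=|s_{12}|>|s_{13}|>|s_{23}|>0$. Each of the six orders of the nodes defines a model, with $W^*_{ij}=\epsilon s_{ij}$ when $i$ precedes $j$.

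**Theorem 3.** *Fix a nonzero standard penalty $h$ and weights $0<\rho_k\uparrow\infty$ with $\rho_{k+1}\le\Lambda\rho_k$, where $\Lambda<s_{13}^{-2}$. Run the homotopy on $f+\rho_kh$ from $0$, solving each stage to convergence. For all sufficiently small $\epsilon$ and all six orders, every limit point contains the edge $2\to1$ if $s_{12}s_{13}s_{23}>0$, and the edge $1\to2$ otherwise.*

The proof is in Appendix A.5. The homotopy thus fails for at least three of the six orders.

**Corollary 3.** *Draw the three weights of a complete DAG independently from any fixed density, and multiply them by $\epsilon$. For $\rho_k=\Lambda^k$,*

$$\liminf_{\Lambda\downarrow1}\ \liminf_{\epsilon\downarrow0}\ \Pr(\text{the homotopy does not converge to }W^*)\ge\tfrac12 .$$

*Proof.* Label the nodes according to the magnitudes of the weights. Given the labeled weights, the causal order is uniform. Apply Theorem 3 and Fatou's lemma. ∎

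## 4 Conclusion

Global convergence of the least-squares homotopy is a bivariate phenomenon. From three variables on, the loss can favor a wrong edge in a way that no standard penalty can undo, however it is scheduled. A guarantee in higher dimensions must restrict the model or change the method.

**Limitations.** We analyze gradient flow, as in the main theorem of Deng et al., and make no claim about Adam, quasi-Newton steps or restarts. The reversed edges are weak, so guarantees under a large minimum edge weight remain possible. We do not cover the exponent $\theta=1$, penalties with unbounded price ratios such as the spectral radius, or other losses.

## A Appendix

### A.1 Proof of Proposition 1

Let $S_C=\prod_{e\in C}S_e$, and let $S^{(C)}$ be $S$ with the nodes of $C$ deleted. The cycle expansion of the determinant gives

$$-S_e\,\partial_{S_e}\det(I-zS)=\sum_{C\ni e}z^{|C|}S_C\det(I-zS^{(C)}).$$

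Since $\sum_kz^k\operatorname{tr}S^k/k=-\log\det(I-zS)$, comparing coefficients yields $W_e\,\partial h/\partial W_e=\sum_{C\ni e}\kappa_CS_C$, where

$$\kappa_C=\sum_{m\ge0}\gamma_{|C|+m}\,w_m(C),\qquad \sum_mw_m(C)z^m=\frac{\det(I-zS^{(C)})}{\det(I-zS)} .$$

Delete the nodes of $C$ one at a time. By Cramer's rule, the ratio is a product of $|C|$ diagonal entries of matrices $(I-zS')^{-1}$, with $S'$ a principal submatrix of $S$. Hence $w_m(C)\ge0$ and $w_0(C)=1$.

If $d=3$, the ratio equals $1/(1-\sum_{C'}z^{|C'|}S_{C'})$ for every $C$, and part 1 follows.

In part 2 the row sums of $S$ are at most $0.03$, so the ratio at $z=2$ is at most $0.94^{-4}<1.5$. Using $\gamma_k\le2^{k-2}\gamma_2$, we get $\kappa_C\le6\gamma_2$. Every 2-cycle has price at least $\gamma_2$. ∎

### A.2 Proof of Theorem 1

The covariance and our coordinates are

$$\Sigma=\begin{pmatrix}1&a&0\\a&1+a^2&1\\0&1&2\end{pmatrix},\qquad W=\begin{pmatrix}0&ax&-ar\\ay&0&u\\-aq&v&0\end{pmatrix}.$$

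By Proposition 1, a standard run obeys the following system, with $0\le\beta\le2\alpha$:

$$\begin{aligned}
\dot x&=1-x-D_xx, & D_x&=a^2(\alpha y^2+\beta u^2q^2),\\
\dot y&=1+q-(1+a^2)y-D_yy, & D_y&=a^2(\alpha x^2+\beta r^2v^2),\\
\dot q&=y-2q-D_qq, & D_q&=a^2(\alpha r^2+\beta x^2u^2),\\
\dot r&=u-r-D_rr, & D_r&=a^2(\alpha q^2+\beta v^2y^2),\\
\dot u&=1+a^2r-(1+a^2)u-D_uu, & D_u&=\alpha v^2+a^4\beta q^2x^2,\\
\dot v&=1-2v-D_vv, & D_v&=\alpha u^2+a^4\beta y^2r^2 .
\end{aligned}\tag{3}$$

Let $T$ be the set where all six coordinates are positive, where

$$x,u<1.001,\quad r<1.002,\quad v<0.501,\quad y<3,\quad q<2,$$

and where

$$\Phi_1=u^2-v^2-a^2x^2>\tfrac25,\qquad \Phi_2=y^2-x^2-\tfrac{v^2}{50}>\tfrac1{20},\qquad \Phi_3=q-(x-\tfrac13)_+^2>0 .$$

At $W^\circ$ we have $x=r=u=1$, $v=1/2$ and $y=2q=2/(1+2a^2)$. Thus $W^\circ\in T$. The bound on $\Phi_2$ gives the inequalities in the theorem. We now check the hypothesis of Lemma 1 on each face.

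**The box.** The faces $u=0$ and $y=0$ are excluded by $\Phi_1$ and $\Phi_2$, and $q=0$ is part of the face $\Phi_3=0$. When $x$, $r$ or $v$ vanishes, so does its penalty term, and its loss term is positive. On each upper face the penalty term is nonpositive, and the loss term in (3) is strictly negative.

**The face $\Phi_1=2/5$.** Proposition 2 gives $\mathcal P\Phi_1\ge0$. Here $0.63\le u\le0.81$, so

$$\tfrac12\mathcal L\Phi_1=u(1-u)+a^2u(r-u)-v(1-2v)-a^2x(1-x)\ge0.15-a^2-\tfrac18-\tfrac{a^2}4>0 .$$

**The face $\Phi_2=1/20$.** Here $0.05\le y^2-x^2\le0.0551$, so $y^2\le1.06$. Also $u^2\ge2/5$ and $r^2\le1.005$. Therefore

$$\tfrac12\mathcal P\Phi_2\ge\alpha v^2\Big(\frac{u^2}{50}-2a^2r^2y^2\Big)\ge\alpha v^2(0.008-0.0054)\ge0 .$$

For the loss, put $M=(y-x)(1-x-y)+qy$. Then

$$\tfrac12\mathcal L\Phi_2=M-a^2y^2-\frac{v(1-2v)}{50}\ge M-\frac{1+y^2}{400}.$$

We show that this is positive in three cases.

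- If $x\le0.43$, then $y\le0.49$. So $M\ge0.05\,(1/0.92-1)>0.004$, while $(1+y^2)/400<0.0032$.
- If $0.43\le x\le0.47$, then $0.48\le y\le0.526$ and $x+y<1$. So $M\ge0.48\,(0.43-\frac13)^2>0.004$, while again $(1+y^2)/400<0.0032$.
- If $x=0.47+w$ with $w\ge0$, then $y\ge0.52$, $y-x\le0.06$ and $x+y-1\le2w$. So $M\ge-0.12w+\frac12(0.136+w)^2\ge0.009$, while $(1+y^2)/400<0.006$.

**The face $\Phi_3=0$.** If $x\le1/3$, then $q=0$, so $\mathcal P\Phi_3=0$ and $\mathcal L\Phi_3=y>0$. Otherwise let $w=x-1/3$, so that $q=w^2$. Since $y\ge x$,

$$\mathcal L\Phi_3=y-2w^2-2w(1-x)=y-\tfrac43w\ge\tfrac49-\tfrac x3>0 .$$

From (3),

$$\mathcal P\Phi_3\ge a^2\alpha w\,\big[\,2xy^2-w(r^2+2u^2x^2)\,\big].$$

The AM–GM inequality gives $w(1+2x^2)=2x^3+x\big(1-\frac{2x}3-\frac1{3x}\big)\le2x^3+0.06x$. As $r^2,u^2\le1.005$, it follows that

$$w(r^2+2u^2x^2)\le2x^3+0.1x\le2xy^2 .$$

Hence $\mathcal P\Phi_3\ge0$.

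Lemma 1 now shows that $T$ is invariant. Each face is compact, so the strict inequalities for $\mathcal L$ survive any sufficiently small perturbation of the loss field, independently of the prices. ∎

### A.3 Proof of Proposition 3

At a stationary point, (3) gives

$$x=\frac1{1+D_x},\quad v=\frac1{2+D_v},\quad q=\frac y{2+D_q},\quad r=\frac u{1+D_r},$$

$$\frac1y=1+a^2+D_y-\frac1{2+D_q},\qquad \frac1u=1+a^2+D_u-\frac{a^2}{1+D_r}.$$

All the rates $D$ are nonnegative. So the coordinates are positive, with $x,q,r,u\le1$, $v\le1/2$ and $y\le2$. It follows that $\sum_CS_C\le\frac14+7a^4$, and Proposition 1 gives $\alpha\le20$ and $\beta\le40$.

Thus $D_y\le0.075$ and $D_q\le0.15$, which imply $y>1.6$ and $q>0.7$. The conditions on $\Phi_2$ and $\Phi_3$ follow.

Next, $1/u\le1.003+\alpha v^2$. Since $\alpha v^2\le5$, we have $u>0.16$. We also have $\alpha v^2\le\alpha/(2+\alpha u^2)^2\le1/(8u^2)$, so

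$$1\le1.003\,u+\frac1{8u}.$$

The right side is convex, and it is below $1$ at $u=0.16$ and at $u=0.84$. Hence $u>0.84$, and $\Phi_1>0.45$. ∎

### A.4 Proof of Theorem 2

Choose $c\in(0,1/10]$ with $60K(3c)^{2\theta-2}\le1$, and put

$$\mu=(c^2/9)^3,\qquad \eta=(c/40)^2,\qquad \psi=(\eta/117)^3,\qquad \delta=2K(4/\sqrt\mu)^\theta a^{2\theta-2}.$$

In part 1, let $b=c/40$ and $\tau=\min(t,1)$. In part 2, let $b=0$ and $\tau\equiv1$, and read every entry at node $0$ as zero. We choose $a$ last and sufficiently small. Note that $\delta\to0$ as $a\to0$. The constants in $O(\cdot)$ are absolute.

**A priori bounds.** The covariance is tridiagonal, with diagonal $(1,1+b^2,1+a^2,1+c^2)$ and off-diagonal $(b,a,c)$. For $V_{ij}=(-1)^{i+j+1}W_{ij}$,

$$\mathcal LV_{ij}=\Sigma_{ij}+\sum_{k\ne i,j}\Sigma_{ik}V_{kj}-\Sigma_{ii}V_{ij}. \tag{4}$$

Let $y^\circ=(a^2+1/(1+c^2))^{-1}$ and $b'=b/(1+b^2-a^2y^\circ)$. The equilibrium of (4) is

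$$V^\circ=\begin{pmatrix}0&b&ab&abc\\ b'&0&a&ac\\ b'ay^\circ&ay^\circ&0&c\\ \frac{b'acy^\circ}{1+c^2}&\frac{acy^\circ}{1+c^2}&\frac c{1+c^2}&0\end{pmatrix}.$$

Its entries are at most $c$, and those joining $\{0,1\}$ to $\{2,3\}$ in either direction are at most $2a$.

The couplings in (4) are nonnegative, and the penalty pushes each entry toward zero. Grönwall's inequality, applied to $\sum(V_{ij})_-^2$ and to $\sum(V_{ij}-V^\circ_{ij})_+^2$, therefore gives $0\le V\le V^\circ$.

It follows that $\dot V_{ij}\le\Sigma_{ii}V_{ij}^\circ\le2V^\circ_{ij}$. In part 1 we integrate this bound, and integrate once more for the pairs with $\Sigma_{ij}=0$. In both parts we obtain

$$V_{ij}\le2\tau V_{ij}^\circ,\qquad V_{ij}\le2\tau^2V^\circ_{ij}\quad\text{if }|i-j|\ge2. \tag{5}$$

**The trap.** Write $V_{12}=ax$, $V_{02}=ap$, $V_{21}=ay$, $V_{31}=aq$, $V_{23}=u$ and $V_{32}=v$. Then $x\le1$, $p\le b$ and $q\le c$. Define

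$$\begin{aligned}
\phi_1&=u^2-v^2-V_{31}^2-V_{30}^2-\mu\tau^3,\\
\phi_2&=y^2-x^2-p^2-\delta\tau v^2-\psi\tau^3,\\
\phi_3&=q-\tfrac c4\big(x-\tfrac13\big).
\end{aligned}$$

We apply the argument of Lemma 1 within the a priori bounds, and include the left time derivative in $\mathcal L$. We will use the inequality

$$(B-A)+A^2\ge\tfrac13n^{2/3}\qquad\text{if }0\le A\le B,\quad B^2-A^2\ge n,\quad 0<n\le1. \tag{6}$$

It is clear if $A\ge n^{1/3}$. Otherwise $B-A\ge n/(2A+\sqrt n)\ge n^{2/3}/3$.

**The face $\phi_1=0$.** Proposition 2 gives $\mathcal P\phi_1\ge0$. By (4) and (5),

$$\tfrac12\mathcal L\phi_1\ge M_1-\tfrac32\mu\tau^2-O(a^2\tau^2),\qquad M_1=(u-v)(c-u-v)+c^2v^2 .$$

On this face, $\mu\tau^3\le u^2-v^2\le2\mu$. If $u+v\le c/2$, then (6) gives $M_1\ge c^2\mu^{2/3}\tau^2/3=3\mu\tau^2$. Otherwise $u-v\le4\mu/c$, so $v\ge c/5$ and $M_1\ge c^4/25-2\mu\ge3\mu$. In both cases $\mathcal L\phi_1>0$.

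**The face $\phi_2=0$.** We have

$$\tfrac{a^2}2\,\mathcal P\phi_2=F(12)+F(02)-F(21)+a^2\delta\tau F(32).$$

A cycle through $2\to1$ contains $1\to2$ or $0\to2$, unless it is $2\to1\to3\to2$ or $2\to1\to0\to3\to2$. Let $\kappa_{ij}$ denote the price of the 2-cycle on $\{i,j\}$. By (5) and uniformity, the two exceptional cycles have total flux at most $2K\kappa_{23}v^\theta(4a^2\tau^3)^\theta$. On the other hand, $\phi_1\ge0$ gives $F(32)\ge\kappa_{23}v^\theta(\mu\tau^3)^{\theta/2}$. The definition of $\delta$, together with $\tau^{1+3\theta/2}\ge\tau^{3\theta}$, yields $\mathcal P\phi_2\ge0$.

For the loss, (4) and (5) give

$$\tfrac12\mathcal L\phi_2\ge M_2-\tfrac32\psi\tau^2\dot\tau-O\big((a^2+\delta)\tau^2\big),$$

where

$$M_2=(y-x)(1-x-y)+(bx-p)^2+cqy .$$

On this face, $p^2+\psi\tau^3\le y^2-x^2\le3\eta$.

If $x\ge2/5$, then $\phi_3\ge0$ gives $q\ge c/60$. Hence $M_2\ge c^2/150-3\eta\ge3\psi$.

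If $x<2/5$, then $1-x-y\ge1/6$ and $y-x\ge p^2+\psi\tau^3$. In part 2 this gives $M_2\ge\psi/6$, which suffices because $\dot\tau=0$. In part 1 we use $p^2/12+(bx-p)^2\ge b^2x^2/13$ and (6) to obtain

$$M_2\ge\frac{y-x}{12}+\frac{\eta x^2}{13}\ge\frac\eta{39}\,\psi^{2/3}\tau^2=3\psi\tau^2 .$$

Thus $\mathcal L\phi_2>0$ in all cases.

**The face $\phi_3=0$.** Here $y\ge x\ge1/3$, so

$$\mathcal L\phi_3=c\Big[y-\tfrac16-\tfrac{c^2}4\big(x-\tfrac13\big)\Big]>0 .$$

There are at most five simple paths from $1$ to $3$. Since $V\le V^\circ$, the product of the weights along each is at most $ac$. Therefore

$$\mathcal Pq\ge-5K\kappa_{12}\,a^{2\theta-2}c^{2\theta-1},\qquad \mathcal Px\le-\kappa_{12}\,a^{2\theta-2}\,3^{1-2\theta}.$$

The choice of $c$ gives $\mathcal P\phi_3\ge0$.

**The start.** In part 2, as $a\to0$, the initial values of $\phi_1,\phi_2,\phi_3$ tend to

$$c^2-\frac{c^2}{(1+c^2)^2}-\mu,\qquad (1+c^2)^2-1-\psi,\qquad \frac{5c}6,$$

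and these are positive.

In part 1, $\phi_3(0)=c/12$. The prices are bounded near $t=0$, so $P=O(t^{2\theta-1})=o(t)$, here with a constant that depends on the run. The run thus agrees with the unpenalized flow up to $o(t^2)$. Expanding (4) gives

$$\phi_1=\big(c^4-a^2c^2-\mu\big)t^3+o(t^3),\qquad \phi_2=\big(b^2-a^2-\delta c^2-\psi\big)t^3+o(t^3).$$

Both are positive for small $t>0$.

In both parts the three functions therefore remain positive. The inequality $\phi_2>0$ proves the theorem with $\varepsilon=a^2\psi$. ∎

### A.5 Proof of Theorem 3

All limits are taken as $\epsilon\to0$. For each of the six orders, $\Sigma=I+\epsilon s+O(\epsilon^2)$. Put $W_{ij}=\epsilon s_{ij}Z_{ij}$ and $\chi=s_{12}s_{13}s_{23}$. In stage $k$, let $\lambda=\epsilon^2\gamma_2\rho_k$.

The box $[0,2]^6$ is invariant, because $\mathcal LZ_{ij}=1-Z_{ij}+O(\epsilon)$ and the penalty pushes toward zero. Each stage converges by Łojasiewicz's theorem on bounded analytic gradient flows. With $l$ the third node, the formula for the prices in Appendix A.1 gives

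$$\dot Z_{ij}=m_{ij}-Z_{ij}-\frac{\epsilon\chi}{s_{ij}^2}Z_{lj}-\lambda s_{ij}^2Z_{ij}Z_{ji}^2+O\big(\epsilon^2(1+\lambda)\big), \tag{7}$$

where $m_{ij}=m_{ji}=\Sigma_{ij}/(\epsilon s_{ij})=1+O(\epsilon)$.

Let $(y,x)=(Z_{21},Z_{12})$ if $\chi>0$, and $(y,x)=(Z_{12},Z_{21})$ otherwise. We must keep $y$ away from zero. For bounded $\lambda$, (7) gives

$$\frac{d}{dt}(y-x)=(\lambda xy-1)(y-x)+\epsilon|\chi|(Z_{32}-Z_{31})+O(\epsilon^2). \tag{8}$$

**The limiting system.** At $\epsilon=0$, each pair of opposite edges follows

$$\dot A=1-A-\ell AB^2,\qquad \dot B=1-B-\ell BA^2,\qquad \ell=\lambda s_{ij}^2 .$$

There is one symmetric equilibrium $(z,z)$, given by $z+\ell z^3=1$. If $\ell<4$, it is the only equilibrium, it is exponentially stable, and it has $z>1/2$ and $\ell z^2<1$. If $\ell>4$, then $\ell z^2>1$, and there are exactly two further equilibria, given by $A+B=1$ and $\ell AB=1$.

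Fix $\lambda_*>4$ with $\Lambda\lambda_*s_{13}^2<4$, and let $J=[1/\Lambda,\Lambda\lambda_*]$. Consider consecutive stages with parameters in $J$. At $\epsilon=0$, during the later stage, the pairs $\{1,3\}$ and $\{2,3\}$ move along the diagonal from one stable equilibrium to the next, within $[1/2,1]$. Their gap $g=Z_{32}-Z_{31}$ starts positive and satisfies

$$\dot g\ge-13g+\frac{s_{13}^2-s_{23}^2}{8\Lambda}.$$

The same inequality holds at the starting equilibrium, with $\dot g=0$. Hence $g\ge(s_{13}^2-s_{23}^2)/(104\Lambda)$ throughout.

These trajectories form a compact family and converge to exponentially stable equilibria. The perturbed trajectories therefore stay within $o(1)$ of them, uniformly in time. So the forcing term in (8), including its remainder, is strictly positive during these stages and at their endpoints.

**The choice of orientation.** For small $\epsilon$, some stage has $\lambda\in[1/\Lambda,1]$. At its endpoint $\lambda xy<1$, and (8) forces $y>x$. By (8), this inequality persists through the first stage with $\lambda\ge\lambda_*$, whose parameter still lies in $J$.

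At the endpoint of that stage, (8) forces $\lambda xy<1$. The endpoint is therefore not close to the symmetric equilibrium. It must be close to the asymmetric one with $y>x$. With $\omega=\sqrt{1/4-1/\lambda_*}$, this gives

$$x\le\tfrac12-\omega+o(1),\qquad y^2-x^2\ge2\omega-o(1).$$

**The range $\lambda_*\le\lambda\le1/\epsilon$.** Choose $x_1\in(\frac12-\omega,\frac12)$ with $1-x_1-\lambda_*x_1^3<0$. Then choose $n\in(0,2\omega)$ with $x_1+\sqrt{x_1^2+n}<1$. The region $\{x<x_1,\ y^2-x^2>n\}$ contains the preceding endpoint. It is invariant, because on its two faces (7) gives, respectively,

$$\dot x\le1-x_1-\lambda_*x_1^3+O(\epsilon)<0,$$

$$\tfrac12\tfrac{d}{dt}(y^2-x^2)=(y-x)(1-x-y)+O(\epsilon)>0 .$$

The last stage in this range has $\lambda>1/(\Lambda\epsilon)$. At its endpoint, (7) gives $x=O(\epsilon)$, $y=1+O(\epsilon)$, and $Z_{ij}\le1+O(\epsilon)$ for all $i,j$.

**The remaining stages.** Let $i\to j$ be the edge with normalized weight $y$. Put

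$$\zeta=|s_{3i}|Z_{3i},\qquad \nu=1-|s_{13}|,\qquad \Psi=y^2-x^2-\zeta^2 .$$

The region $\{\Psi>\nu^2/4,\ x<\nu^2/8\}$ contains the preceding endpoint. On its closure, $y\ge\max(\zeta,\nu/2)$.

On the first face, Proposition 2 gives $\mathcal P\Psi\ge0$, and

$$\tfrac12\mathcal L\Psi=y-x-|s_{3i}|\zeta-\Psi+O(\epsilon)\ge\nu y-\tfrac38\nu^2+O(\epsilon)>0 .$$

On the second face, $\dot x\le2-\lambda xy^2<0$, since $\lambda>1/\epsilon$. The region is therefore invariant, and $y\ge\nu/2$ for the rest of the run. ∎
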